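# The least synaptic enhancement that guides synchrony through random networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random network can guide a pulse of synchronous spikes if some of its synapses are strengthened. How much strengthening is unavoidable when these synapses may be chosen freely? Here we answer this for networks of $N\to\infty$ excitatory neurons that fire with probability $q<1$ after a dendritic spike. Inhibition enters only through $q$, and the pulse must tolerate a small change of $q$. At fixed connection probability, with bounded couplings and a threshold that is a sufficiently large multiple of $\log N$, the critical enhancement factor solves an explicit equation and lies strictly between $1$ and $1/q$. The greedy chain of Jahnke, Timme and Memmesheimer works at every larger factor. With identical synapses, a fixed threshold of $\theta\ge3$ inputs and connection probability $N^{-\beta}$, $1/\theta<\beta<1$, the critical factor is $\theta/(\theta-1)$, however unreliable the neurons are. It is attained by converging trees, whereas an isolated greedy chain fails below $1/q$.

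## I. Introduction

Chains of neuron groups are a classical candidate for carrying precisely timed activity [1]. Inside a recurrent network, a pulse on such a chain may die out, or it may spread to the whole network [2]. Vogels and Abbott [3] built chains from existing connections and had to strengthen them heavily. Jahnke, Timme and Memmesheimer [4] showed that fast dendritic spikes lower this demand. They selected each layer greedily, as the neurons receiving the most connections from the preceding layer. In their simulations the selection alone did not give stable propagation, but a moderate enhancement of the selected synapses did.

Was the enhancement needed only because the chain was not the best one? A random network contains a vast number of subnetworks, with unequal or overlapping layers, loops and branches. Earlier analyses compute or simulate the threshold of a given architecture [3–6], or prove that a given learning rule suffices [7]. Rigorous extinction results [8] concern low activity in unmodified networks of bounded mean degree. To our knowledge, the optimum over all choices of synapses has not been studied.

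In this article, we determine this optimum for the reduced neuron model of Ref. [4], without feedback inhibition, in two large-network limits. First, we show that the greedy chain is optimal in dense networks with a logarithmic threshold. Second, we turn to strongly diluted networks with identical synapses and a fixed threshold. There, saving a single input suffices to route a pulse through prescribed small groups. Finally, we show that no smaller enhancement yields a pulse that tolerates a change of the firing probability.

## II. Models and Methods

### A. Reduced model

*Dynamics.* The coupling from neuron $u$ to neuron $v$ is $W_{vu}\ge0$. Time is counted in synaptic delays, and $B_t$ is the set of neurons with a dendritic spike at step $t$. Each of them fires independently with probability $q\in(0,1)$, the *reliability*. If $A_t\subseteq B_t$ is the set that fires, then

$$B_{t+1}=\Big\{v:\ \sum_{u\in A_t}W_{vu}\ge\Theta\Big\}.\tag{1}$$

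We say that $A_t$ *excites* $B_{t+1}$. This is the approximation of Sec. III B of Ref. [4], with $q=p_f(\kappa)$, applied to the whole network. Subthreshold input elicits no spike, and the balanced background acts only through $q$.

We let $u\in B_t$ fire if $\xi_{u,t}\le q$, with independent uniform variables $\xi_{u,t}\in[0,1]$. Then $B_t$ increases with $q$, with $W$ and with the stimulus $B_0$.

*Enhancement.* The original couplings $J_{vu}$, $u\ne v$, are independent and identically distributed, and $J_{vv}=0$. An *$\alpha$-enhancement* is any matrix with

$$J_{vu}\le W_{vu}\le\alpha J_{vu}.$$

Both $W$ and $B_0$ may be chosen with full knowledge of $J$. "With high probability" (w.h.p.) refers to $J$ as $N\to\infty$, and $P_q$ refers to the firing variables for given $W$ and $B_0$. The letter $c$ denotes positive constants independent of $N$.

*Stable propagation.* The lifetime of a pulse is

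$$\tau=\min\{t:\ B_t=\emptyset\ \text{ or }\ |B_t|>N/2\}.$$

The pulse is *stable on* $[q,q']$ if $P_{\tilde q}(\tau>\log^3N)\ge2/3$ for all $\tilde q\in[q,q']$. The *critical enhancement* $\alpha_c(q)$ is the infimum of those $\alpha$ for which, for some fixed $q'>q$, w.h.p. some $\alpha$-enhancement and some stimulus give a stable pulse. No path is prescribed, so lower bounds on $\alpha_c$ cover every architecture.

*Greedy chain* [4]. Start with a random set $S_0$ of $\omega$ neurons. Let $S_{t+1}$ consist of the $\omega$ neurons outside $S_t$ with the largest total coupling from $S_t$, breaking ties at random. Multiply the couplings from $S_t$ to $S_{t+1}$ by $\alpha$, and set $B_0=S_0$.

### B. Network ensembles

*Dense networks.* The couplings have a fixed, nonconstant distribution on $[0,1]$, with mean $\mu$ and essential supremum $J_{\max}$. An atom at zero represents absent connections. The rate function

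$$I(x)=\sup_\lambda\big[\lambda x-\log\mathbb E e^{\lambda J_{vu}}\big]$$

is continuous and strictly convex on $[\mu,J_{\max})$, with $I(\mu)=0$. Both $I(x)$ and $I(x)/x$ increase strictly there.

For $\mu<x<J_{\max}$, the input from a fixed set of at most $n$ neurons obeys

$$\mathbb P(\text{input}\ge nx)\le e^{-nI(x)}.\tag{2}$$

For exactly $n$ neurons and a receiver outside the set, the probability is $e^{-nI(x)+o(n)}$ by Cramér's theorem [9].

We take $\Theta=a\log N$, with $a$ large enough that

$$aI(r)=r\tag{3}$$

has a solution $r\in(\mu,J_{\max})$. For couplings equal to $1$ with probability $p$ and $0$ otherwise, this means $a\log(1/p)>1$. We set

$$g=\Theta/r=\log N/I(r).$$

By the monotonicity of $I(x)/x$, a fixed set of at most $(1-\delta)g$ neurons excites a given neuron through $J$ with probability at most $N^{-1-c}$. A set of at least $(1+\delta)g$ neurons excites a given outside neuron with probability at least $N^{-1+c}$. Here $c$ depends on $\delta>0$.

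*Diluted networks.* The couplings equal $1$ with probability $p=N^{-\beta}$ and $0$ otherwise. The threshold is a fixed integer $\Theta=\theta\ge3$, and $1/\theta<\beta<1$. We write

$$k=\theta-1,\qquad g=(Np^\theta)^{-1/k},\qquad \nu=(1-\beta)/k.$$

Then $g$ is a positive power of $N$, and

$$gp=N^{-\nu},\qquad N(np)^\theta=n\,(n/g)^k.\tag{4}$$

Again $g$ is the scale at which a pulse starts to spread, as in bootstrap percolation [10].

## III. Results

### A. Dense networks

How far can the greedy construction be improved? In dense networks, no choice of synapses lowers its critical enhancement.

**Result 1.** *In the dense ensemble, define $r_*\in(\mu,r)$ by $I(r_*)=qI(r)$. Then*

$$\alpha_c(q)=r/r_*,\qquad 1<\alpha_c(q)<1/q.\tag{5}$$

*(a) If $\alpha>r/r_*$, there are $\gamma>0$, $q'>q$ and a width $\omega$ of order $\log N$ such that w.h.p. the greedy chain $S_0,\dots,S_L$, $L=\lfloor N^\gamma\rfloor$, satisfies*

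$$P_{\tilde q}(B_t=S_t\text{ for all }t\le L)=1-o(1),$$

*uniformly in $\tilde q\in[q,q']$.*

*(b) If $1\le\alpha<r/r_*$, there is a constant $L$ such that w.h.p. $P_q(\tau>L+2)=o(1)$, uniformly over all $\alpha$-enhancements and all stimuli.*

The inequality $r/r_*<1/q$ follows from $I(r_*)/r_*<I(r)/r$.

*Propagation above the critical factor.* Choose $\delta>0$ so small that $(1-\delta)\alpha r_*/r>1+\delta$ and $q':=q(1+\delta/2)<1$. Put $\omega=\lfloor(1-\delta)g/q\rfloor$. Let $S_t^-$ and $S_t^+$ be the members of $S_t$ with $\xi_{u,t}\le q$ and $\xi_{u,t}\le q'$, respectively.

As long as $S_0,\dots,S_t$ are disjoint, the couplings out of $S_t$ have not been examined. For $\gamma<1/4$, each of the following then fails with probability at most $N^{-c}$, jointly over $J$ and $\xi$.

1. The layer $S_{t+1}$ avoids all earlier layers. Indeed, by symmetry it is a uniform subset of the complement of $S_t$.
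2. Every member of $S_{t+1}$ has total original coupling at least $\omega r_*$ from $S_t$. Indeed, the candidates achieve this independently, with probability $N^{-(1-\delta)+o(1)}$ each.
3. The set $S_t^-$ excites all of $S_{t+1}$. By item 2, each enhanced input has mean at least $\alpha q\omega r_*\ge(1+\delta)\Theta$ over $\xi$, and Hoeffding's inequality applies.
4. The set $S_t^+$ excites no neuron through the original couplings. Its mean size is at most $(1-\delta/2)g$, so by Hoeffding's inequality its size is at most $(1-\delta/4)g$. Each neuron is then excited with probability at most $N^{-1-c}$.

For small $\gamma$, these statements hold for all $t<L$ with probability $1-o(1)$. They imply $B_t=S_t$ for all $t\le L$ and all $\tilde q\in[q,q']$. Markov's inequality gives (a).

*Recruitment by chance.* To prove (b), we must also exclude pulses that follow no fixed path. Such a pulse could recruit neurons whose input is subthreshold on average but happens to be large. The next lemma, proved in Appendix A, shows that almost always either none or very many of these neurons are recruited. It holds for arbitrary couplings.

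**Lemma 1.** *Fix $q,\delta\in(0,1)$ and $\alpha,C>0$. Let $0\le W_{vu}\le\alpha$ and $|B|\le m\le C\Theta$. Let each member of $B$ fire independently with probability $q$. Let $Z$ count the excited neurons among those with $q\sum_{u\in B}W_{vu}\le(1-\delta)\Theta$. Then*

$$P_q(1\le Z\le m)=O(\Theta^{-1/4})$$

*as $\Theta\to\infty$, uniformly in $W$, $B$ and $N$.*

*Failure below the critical factor.* Choose $\delta>0$ such that

$$x:=\frac{(1-\delta)r}{(1+\delta)\alpha}>r_*,\qquad\text{and put}\qquad m=\frac{(1+\delta)g}{q}.$$

We first bound the pulse size. W.h.p. every set of $\lceil(1+\delta/2)g\rceil$ neurons excites at least $N^c$ neurons through $J$, and every set of $\lceil2\Theta/\mu\rceil$ neurons excites more than $N/2$. For a fixed set, Chernoff's bound gives failure probability at most $\exp(-N^c)$, and there are only $\exp(O(\log^2N))$ sets.

Since $W\ge J$, a pulse with $|B_t|>m$ therefore has $|B_{t+2}|>N/2$ with probability $1-o(1)$. For any constant $L$, up to an event of probability $o(1)$, $\tau>L+2$ thus implies

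$$1\le|B_t|\le m\qquad(0\le t\le L).\tag{6}$$

Say that a set $B$ *supports* $v$ if

$$\sum_{u\in B}J_{vu}\ge mx=\frac{(1-\delta)\Theta}{\alpha q}.$$

Every unsupported neuron in $B_{t+1}$ is counted by the variable $Z$ of Lemma 1, and (6) gives $Z\le m$. Up to a further event of probability $o(1)$, each $B_t$ with $t<L$ therefore supports all of $B_{t+1}$. This statement no longer involves $W$. We show that w.h.p. $J$ contains no such sequence if $L$ is large.

By (2), a fixed set of size at most $m$ supports a given neuron with probability at most $e^{-mI(r_*)}=N^{-1-\delta}$. Consider sequences $C_0,\dots,C_j$, $1\le j\le L$, of sets of size at most $m$, each supporting all of the next. Let $U$ be their union, and let $U'$ be the union of $C_1,\dots,C_j$.

For each $j$ there are at most $(2^{L+1}N)^s$ candidate sequences with $|U|=s$. Different neurons have independent incoming couplings, so a candidate has the support property with probability at most $N^{-(1+\delta)|U'|}$. The expected number of such sequences with $|U|<(1+\delta/2)|U'|$ is at most

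$$L\sum_{s\ge1}\Big(2^{L+1}N^{\,1-(1+\delta)/(1+\delta/2)}\Big)^s=o(1).$$

Hence w.h.p. all of them satisfy $|U|\ge(1+\delta/2)|U'|$.

Apply this to each tail $B_t,\dots,B_L$. Since $B_L\neq\emptyset$ requires $|B_{L-1}|\ge\Theta/\alpha$, we obtain

$$(L+1)m\ \ge\ \Big|\bigcup_{t\le L}B_t\Big|\ \ge\ (1+\delta/2)^{L-1}\,\Theta/\alpha.$$

The ratio $m/\Theta$ is constant, so this fails for a sufficiently large constant $L$. This proves (b). ∎

In particular, no unmodified subnetwork sustains a pulse in this ensemble. This holds even if the couplings are heterogeneous and one selects the strongest ones.

### B. Diluted networks with one input saved

In diluted networks, a factor $\alpha<\theta/k$ does not change the dynamics, because $k$ inputs remain subthreshold. We now show that the first factor that has any effect is already sufficient.

**Result 2.** *In the diluted ensemble let $\alpha=\theta/(\theta-1)$. For all $q\in(0,1)$ and $\delta\in(0,1/4)$ there are $\gamma,c>0$ with the following property. Prescribe, independently of $J$, disjoint groups $X_0,\dots,X_{\ell-1}$ of size $z=\lfloor gN^{-2\gamma}\rfloor$, where $1\le\ell\le N^\gamma$.*

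*W.h.p. there are disjoint layers $S_t$ of size $O(z)$, indexed modulo $3\ell$ with $S_{3j}=X_j$, and an $\alpha$-enhancement of $O(\ell z)$ synapses, such that the following holds. For $B_0=X_0$ and any reliability at least $q$, with probability at least $1-e^{-cz}$, all $t\le e^{cz}$ satisfy*

$$|B_t\setminus S_t|\le\delta z,\qquad\text{and}\qquad|B_t\cap S_t|\ge(1-\delta)z\ \text{ if }3\mid t.\tag{7}$$

*Funnels.* A *funnel* from $X_j$ to a target in $X_{j+1}$ consists of:

- $R$ *collectors*, each connected to the target;
- $R$ *relays* for each collector, each connected to that collector;
- $k$ *sources* in $X_j$ for each relay, each connected to that relay.

Put $\sigma=(q/4)^k/2$. A set $A\subseteq X_j$ *primes* a funnel if each collector has at least $\sigma R$ relays whose sources all lie in $A$. Fix the constant $R$ so large that

$$4\big(Re^{-\sigma R/4}\big)^{\delta/4}\le\tfrac12,\quad
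\mathbb P\big(\mathrm{Bin}(\lceil\sigma R\rceil,q)\ge k\big)\ge\tfrac12,\quad
\mathbb P\big(\mathrm{Bin}(R,\tfrac q2)\ge k\big)\ge1-\tfrac\delta8.\tag{8}$$

Let $\varepsilon=e^{-3}R^{-4}$. A *ring* is a family of funnels, at most one per target, whose relays and collectors are all distinct and lie outside the groups. For each $j$ we require:

- **(R1)** All but at most $\delta z/4$ members of $X_{j+1}$ have a funnel.
- **(R2)** Every $A\subseteq X_j$ with $|A|\ge qz/2$ primes all but at most $\delta z/4$ of these funnels.
- **(R3)** Every $D\subseteq X_j$ with $|D|\le\varepsilon z$ contains all sources of at most $2|D|$ relays.

The relays form $S_{3j+1}$ and the collectors form $S_{3j+2}$.

*Existence of a ring.* We choose $\gamma$ small after fixing $R$. Reserve $2\ell$ disjoint pools of $\lfloor N/(4\ell)\rfloor$ neurons outside the groups, two for each $j$.

Let $Y$ be the neurons of the first pool with exactly $k$ connections from $X_j$. Let $Y'$ be those of the second pool with exactly $R$ connections from $Y$. By (4) and Chernoff's bound, except with probability $\exp(-N^c)$,

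$$p|Y|\asymp\frac{(z/g)^k}{\ell}\ge N^{-O(\gamma)},\qquad |Y'|\asymp\frac N\ell\,(p|Y|)^R\ge N^{1-O(\gamma)}.$$

The second estimate uses $p|Y|\to0$. For small $\gamma$, $p|Y'|$ is at least a positive power of $N$. With a failure probability of the same form, every target then has at least $R$ presynaptic neurons in $Y'$. Choose $R$ of them at random as its collectors.

Given $Y$ and $Y'$, the collector sets are independent uniform $R$-subsets of $Y'$. The relay sets of distinct collectors are independent uniform $R$-subsets of $Y$. A given funnel therefore repeats a relay, or shares a relay or collector with another funnel, with probability

$$O(z/|Y|+z/|Y'|)\le N^{-\nu+O(\gamma)}.$$

Discard these funnels. By Markov's inequality, w.h.p. (R1) holds for all $j$.

The source sets of the remaining relays are independent uniform $k$-subsets of $X_j$. For a fixed $A$ as in (R2), each lies in $A$ with probability at least $2\sigma$. By Chernoff's bound, funnels are unprimed independently with probability at most $Re^{-\sigma R/4}$. There are at most $2^z$ choices of $A$ and $2^z$ choices of the unprimed funnels. By (8), (R2) fails with probability at most $2^{-z}$.

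For $|D|=d$, a relay has all its sources in $D$ with probability at most $(d/z)^2$, since $k\ge2$. There are at most $R^2z$ relays, so (R3) fails with probability at most

$$\sum_{1\le d\le\varepsilon z}\Big(\frac{ez}d\Big)^d\Big(\frac{eR^2d}{2z}\Big)^{2d}=\sum_{1\le d\le\varepsilon z}\Big(\frac{d}{4\varepsilon z}\Big)^d=O(1/z).$$

For small $\gamma$ we have $\ell=o(z)$, so a ring exists w.h.p.

*Response of the surrounding network.* Order all possible rings in advance, and enhance the connections $F$ of the first ring present. Given that $F$ is present, the absence of all earlier rings is a decreasing event in the other connections. By Harris's inequality [11], increasing and decreasing events are negatively correlated under a product measure. To bound increasing events from above, we may therefore treat the other connections as unconditioned.

Let $S$ be the union of the layers, and put $n=|S|=O(\ell z)$. Obtain $\bar S$ from $S$ by repeatedly adding neurons with at least $\theta$ connections from the current set. Neurons outside $S$ have no enhanced inputs, so $B_t\subseteq\bar S$ at all times.

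Let $Q$ consist of $\bar S\setminus S$ and of those members of $S$ that receive from $\bar S$ a connection not in $F$. This set increases with the connections outside $F$. We claim that w.h.p.

$$|Q|=o(z).\tag{9}$$

Following Ref. [10], process the members of $\bar S$ one at a time, revealing their connections to the complement of $S$. Stop after $2n$ neurons, continuing with arbitrary ones if $\bar S$ is exhausted earlier. The expected number of outside neurons with at least $\theta$ revealed inputs is at most

$$N(2np)^\theta=2n(2n/g)^k=O\big(zN^{-(k-1)\gamma}\big).$$

W.h.p. their number is $o(z)$, and in particular less than $n$. In that case $\bar S$ was exhausted, and $|\bar S\setminus S|=o(z)$.

The set $\bar S$ does not depend on connections into $S$. Given $|\bar S|\le2n$, the expected number of connections from $\bar S$ into $S$ that are not in $F$ is at most $2n^2p=O(zN^{-\nu})$. This proves (9).

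*The pulse stays on its path.* Let $x_t$, $y_t$ and $h_t$ count the members of $B_t\setminus S_t$ among group neurons, relays and collectors. A neuron outside $Q$ can be excited only through at least $k\ge2$ connections in $F$. Each relay and each collector has just one outgoing connection in $F$. Together with (R3), this gives, whenever $x_t\le\varepsilon z$,

$$y_{t+1}\le2x_t+|Q|,\qquad h_{t+1}\le\tfrac12y_t+|Q|,\qquad x_{t+1}\le\tfrac12h_t+|Q|.$$

All three counts start at zero. By (9) and induction, $x_t\le4|Q|$, $y_t\le9|Q|$ and $h_t\le6|Q|$. Hence $|B_t\setminus S_t|\le20|Q|=o(z)$ for all times and all firing variables.

*The pulse persists.* Suppose $|B_{3j}\cap X_j|\ge(1-\delta)z$. With probability $1-e^{-cz}$, at least $qz/2$ of these neurons fire, and (R2) applies.

By (8), a primed funnel excites its target with probability at least $1-\delta/8$. This uses only the firing variables of its own relays and collectors, so the events for different funnels are independent. With probability $1-e^{-cz}$, at most $\delta z/4$ primed funnels fail. Adding the losses in (R1) and (R2) gives $|B_{3j+3}\cap X_{j+1}|\ge(1-\delta)z$. A union bound over time, with a smaller $c$, proves (7). ∎

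*Comparison with the greedy chain.* Consider a greedy chain in isolation, with each layer drawn from unused neurons. Let $\omega\le g\log^2N$; larger pulses spread through the network, as shown in Sec. III C.

For integers $d\ge0$ we have $(d-\theta)_+\le\binom d{\theta+1}$. The expected number of connections between successive layers is therefore at most

$$\theta\omega+N(\omega p)^{\theta+1}=(\theta+o(1))\,\omega.$$

The selection of $S_{t+1}$ is symmetric in the members of $S_t$ and uses fresh connections. So $A_t$ sends on average at most $(\theta+o(1))|A_t|$ of these connections. Each dendritic spike requires at least $\theta/\alpha$ of them, whence

$$\mathbb E|A_{t+1}|\le(\alpha q+o(1))\,\mathbb E|A_t|.$$

For $\alpha<1/q$ this pulse dies within $O(\log N)$ steps, with probability $1-o(1)$. Funnels thus need strictly less enhancement whenever $q<1-1/\theta$.

### C. Diluted networks with no input saved

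Could a still better structure dispense with the enhancement altogether? We call the dynamics *restricted to* $U$ if $B_0=U$ and the right-hand side of (1) is intersected with $U$. Put $T=\lceil(\theta+1)\log^2N\rceil$.

**Result 3.** *In the diluted ensemble let $\alpha<\theta/(\theta-1)$, and fix $0<q<q'\le1$. W.h.p. the following hold.*

*(a) Uniformly over all sets $U$ with $|U|\le g\log^5N$, the dynamics restricted to $U$ has $P_q(B_T\ne\emptyset)=o(1)$.*

*(b) Uniformly over all stimuli, the unrestricted dynamics satisfies*

$$P_q(\tau>\log^3N)+P_{q'}(\tau>\log^3N)\le1+o(1).$$

*Together with Result 2, this gives, for every $q\in(0,1)$,*

$$\alpha_c(q)=\frac{\theta}{\theta-1}.\tag{10}$$

We may take $W=J$. Part (a) is proved in Appendix B, and we deduce (b) from it.

*Large pulses spread.* Let $g\log N\le n\le\lceil10\theta/p\rceil$. A fixed set of $n$ neurons excites a binomial number of outside neurons. By (4) and $k\ge2$, the mean is at least $cN(np)^\theta\ge cn\log^2N$. The number falls below half its mean with probability at most $\exp(-cn\log^2N)$, and there are at most $N^n$ sets. So w.h.p. every such set excites at least $cn\log^2N$ neurons.

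Similarly, w.h.p. every set of $\lceil10\theta/p\rceil$ neurons excites more than $N/2$. Here the failure probability is at most $e^{-cN}$ for each of $e^{o(N)}$ sets.

A pulse with $|B_t|>g\log^2N$ therefore doubles or exceeds $N/2$ in the next step, except with probability $e^{-cg}$. With probability $1-o(1)$ it exceeds $N/2$ within $O(\log N)$ steps.

*Comparison of two reliabilities.* Run the process $B'_t$ at reliability $q'$, and let $U=\bigcup_{t\le T}B'_t$. If its lifetime exceeds $\log^3N$, then up to probability $o(1)$,

$$|U|\le(T+1)\,g\log^2N\le g\log^5N.$$

Obtain the process at reliability $q$ by requiring, for every spike, the success of an additional independent coin of probability $q/q'$. Up to time $T$, this process is contained in the dynamics restricted to $U$ and driven by the coins alone. The coins are independent of $U$. By (a), applied with reliability $q/q'$, the process is then extinct at time $T$ with probability $1-o(1)$. This proves (b). ∎

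## IV. Discussion

We have determined the least enhancement that allows stable propagation of synchrony in two random ensembles, optimized over all synapses and stimuli. In both it exceeds $1$. Within the reduced model, the need for strengthening observed in Ref. [4] therefore cannot be removed by choosing a better chain.

The two limits favor different architectures. In dense networks, a pulse must stay below $g$ spikes, so its layers have at most about $g/q$ members. Equation (5) compares the mean coupling $r$ that such a layer needs with the best value $r_*$ that the network offers along a long chain. In diluted networks, the greedy chain gives its neurons on average at most $\theta+o(1)$ inputs and leaves little room for failures. Funnels use many relays with only $\theta-1$ inputs to feed fewer, highly redundant collectors.

Several ingredients have precedents. Valiant [12] links prescribed groups in a random graph through relay neurons, and restoring unreliable signals by redundancy goes back to von Neumann [13]. Result 1(a) is close in spirit to sequence memorization by winners-take-all selection [7]. Expansion and edge counts of small sets are standard tools for threshold contact processes [8] and contagious sets [14]. The new elements are the lower bounds over all architectures and the constructions that match them.

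For orientation, take the parameters $N=8000$, $p=0.03$ and $\Theta=15$ inputs of the excitatory population in Ref. [4], with an illustrative $q=0.6$. Equations (3) and (5) give $\alpha_c\approx1.23$. This evaluates a limit formula, and we do not bound its finite-size error. The constants in Result 2 are large, and our estimates do not establish funnels at cortical network sizes.

Three questions remain open. Result 3 does not exclude a wandering pulse at a single, finely tuned reliability, although Result 1(b) does so for dense networks. We have not located the crossover between the two ensembles. Finally, our lower bounds use monotonicity. Inhibition recruited by the pulse breaks monotonicity and can sustain synchrony without a fixed path [15], and the least enhancement that guides such a pulse is not determined here.

## V. Appendix

### A. Proof of Lemma 1

Let $A\subseteq B$ be the set that fires, and put $f_v=\sum_{u\in A}W_{vu}$. Throughout, $v$ ranges over the neurons with $q\sum_{u\in B}W_{vu}\le(1-\delta)\Theta$. The event $\mathcal G=\{Z\le m\}$ is preserved when spikes are removed.

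*On $\mathcal G$, the threshold is exceeded only slightly.* Let $y\ge\Theta$. Removing $u$ from $A$ lowers $f_v$ by at most $\alpha$ and multiplies the probability of the configuration by $(1-q)/q$. Hence

$$(1-q)\,P_q(u\in A,\ f_v\ge y+\alpha,\ \mathcal G)\le q\,P_q(u\notin A,\ f_v\ge y,\ \mathcal G).$$

Multiply by $W_{vu}$ and sum over $u\in B$. On the left-hand event, the weights of the firing neurons sum to at least $y$. On the right-hand event,

$$q\sum_{u\in B\setminus A}W_{vu}\le(1-\delta)\Theta-qy\le(1-\delta)(1-q)y.$$

It follows that

$$P_q(f_v\ge y+\alpha,\ \mathcal G)\le(1-\delta)\,P_q(f_v\ge y,\ \mathcal G).$$

Iterate this $j=\lceil\Theta^{1/5}\rceil$ times and sum over $v$:

$$P_q\big(\max_vf_v\ge\Theta+j\alpha,\ \mathcal G\big)\le(1-\delta)^j\,\mathbb E[Z\mathbf 1_{\mathcal G}]\le(1-\delta)^jm.\tag{11}$$

*A slight excess is unlikely.* Let

$$\mathcal E=\{1\le Z\le m,\ \max_vf_v<\Theta+j\alpha\}.$$

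Delete each spike independently with probability $\eta=\Theta^{-3/4}$. On $\mathcal E$, each neuron counted by $Z$ loses an input of mean at least $\Theta^{1/4}$. By Chernoff's bound, it loses at least $j\alpha$, except with probability $\exp(-c\Theta^{1/4})$. There are at most $m$ such neurons, so for large $\Theta$ the deletion makes $Z=0$ with probability at least $1/2$.

The remaining spikes have reliability $q(1-\eta)$, and deletion never increases $Z$. Thus

$$\tfrac12P_q(\mathcal E)\le P_q(Z\ge1)-P_{q(1-\eta)}(Z\ge1).$$

The two product measures have relative entropy $O(m\eta^2)$. By Pinsker's inequality, the right-hand side is $O(\eta\sqrt m)=O(\Theta^{-1/4})$. Adding (11) proves the lemma. ∎

### B. Proof of Result 3(a)

We lower the reliability from $1$ to $q$ in stages. Each stage removes a fixed fraction of the neurons that have an input to spare.

*Small sets are sparse.* Write $e(S)$ for the number of connections within $S$. For $|\eta|\le1$, the probability that some set of size $s$ has $e(S)\ge(\theta+\eta)s$ is at most

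$$\Big(\frac{eN}s\Big)^s\Big(\frac{esp}{\theta+\eta}\Big)^{(\theta+\eta)s}\le\big[e^2(s/g)^k(sp)^\eta\big]^s.$$

The bracket is uniformly $o(1)$ in both of the following cases. So w.h.p. every nonempty $S$ satisfies

$$e(S)<\big(\theta+(\log N)^{-3/4}\big)|S|\quad\text{if }|S|\le g\log^5N,\tag{12}$$

$$e(S)<\big(\theta-1/\log N\big)|S|\quad\text{if }|S|\le g/\log N.\tag{13}$$

Fix such a network and a set $U$ with $|U|\le g\log^5N$. All estimates below are uniform in $U$.

*Stages.* Put

$$b=\lceil(\log N)^{1/2}\rceil,\quad M=\lceil(\log N)^{1/4}\rceil,\quad\rho=q^{1/M},\quad\Delta=g/\log^4N.$$

Give each pair $(u,t)$ a sequence of $M$ independent coins with success probability $\rho$. In the restricted process $B^{(i)}$, $0\le i\le M$, an excited neuron fires if its first $i$ coins succeed. These processes decrease with $i$, and $B^{(M)}$ has reliability $q$. Define

$$V_i=\bigcup_{ib\le t\le T}B_t^{(i)},\qquad\text{so that}\qquad U=V_0\supseteq V_1\supseteq\dots\supseteq V_M.$$

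The following notions refer to a fixed stage $i<M$.

- A member of $V_i$ is *tight* if it has exactly $\theta$ presynaptic neurons in $V_i$.
- It is *redundant* if it has more. The redundant neurons form $H_i$, and $H_M$ is defined likewise. Clearly $H_{i+1}\subseteq H_i$.
- The *cone* of $v\in V_i$ is the smallest set that contains $v$ and, with each tight member, its $\theta$ presynaptic neurons in $V_i$.
- The neuron $v$ is *solid* if its cone has at most $b$ members, each tight or redundant.

*Almost all survivors are solid.* Suppose $v\in B_t^{(i+1)}$ with $(i+1)b\le t\le T$. Explore its cone breadth first. A tight neuron needs all of its $\theta$ inputs from $V_i$. By induction, every member at depth $j$, $1\le j\le b$, therefore fires at time $t-j$ in process $i+1$.

If the cone has at most $b$ members, each of them is excited at a time later than $ib$. Each then has at least $\theta$ presynaptic neurons in $V_i$, so $v$ is solid. If the cone is larger, $b$ specified coins of stage $i+1$ must succeed.

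Given $V_i$, a neuron that is not solid thus belongs to $V_{i+1}$ with probability at most $(T+1)\rho^b$. This decays faster than any power of $\log N$. Let $E_i$ be the set of these exceptional survivors. By (12), $e(U)\le(\theta+1)|U|$. Markov's inequality shows that, with probability $1-o(1)$, for all $i<M$,

$$|E_i|\le\Delta,\qquad\text{and at most }\Delta\text{ connections lead from }E_i\text{ into }U.\tag{14}$$

We assume (14) from now on.

*Redundant neurons disappear.* Let $H'$ be the members of $H_{i+1}$ that receive no connection from $E_i$. Then $|H'|\ge|H_{i+1}|-\Delta$. For each member of $H'$, choose $\theta+1$ presynaptic neurons in $V_{i+1}$. They are solid at stage $i$.

Let $S$ be the union of $H'$ and the cones of the chosen neurons, so that $|S|\le(1+(\theta+1)b)|H'|$. Tight members of $S$ receive $\theta$ connections from $S$, and members of $H'$ receive at least $\theta+1$. All other members lie in $H_i\setminus H'$. Therefore

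$$e(S)\ge\theta|S|+|H'|-\theta\big(|H_i|-|H'|\big).$$

Since $b(\log N)^{-3/4}\to0$, (12) gives $e(S)\le\theta|S|+|H'|/2$ for large $N$. Combining the two bounds yields

$$|H_{i+1}|\le\frac{\theta}{\theta+1/2}\,|H_i|+\Delta.$$

As $M/\log\log N\to\infty$, we conclude that $|H_{M-1}|=O(\Delta)$.

*Extinction.* Suppose that more than $g/(2\log N)$ neurons are solid at stage $M-1$. Add their cones one at a time until the union $S$ has size between $g/(2\log N)$ and $g/\log N$. This is possible because each cone has at most $b$ members. Then

$$e(S)\ge\theta\big(|S|-|H_{M-1}|\big)\ge\big(\theta-O(\log^{-3}N)\big)|S|,$$

contradicting (13). Hence $|V_M|\le g/(2\log N)+\Delta\le g/\log N$.

Set $K_0=V_M$, and let $K_{j+1}$ be the members of $K_j$ with at least $\theta$ presynaptic neurons in $K_j$. By induction, $B_t^{(M)}\subseteq K_j$ for $Mb+j\le t\le T$. By (13),

$$|K_{j+1}|\le\frac{e(K_j)}\theta\le\Big(1-\frac1{\theta\log N}\Big)|K_j|.$$

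Thus $K_j$ is empty for $j=\lceil\theta\log^2N\rceil$. Since $Mb+j\le T$ for large $N$, we have $B_T^{(M)}=\emptyset$. ∎
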